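\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{Finite LMI conditions for passivity of linear port-Hamiltonian delay systems: necessity without strictness for commensurate delays}
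\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a family of linear matrix inequalities (LMIs) for the passivity of linear port-Hamiltonian systems with delay terms. For commensurate delays, every passive system satisfies one LMI of the family, without any strictness, stability or controllability assumption. For algebraic system data, polynomial integral kernels suffice. Conversely, feasibility implies passivity if negative unit feedback is stabilizing and the high-frequency port damping is not identically singular. For incommensurate delays we prove necessity when this damping is nowhere singular, and we show that this assumption cannot be dropped. Two examples exhibit passive systems that our condition certifies and that the known Wirtinger and Bessel--Legendre conditions miss at every order.
\end{abstract}

\section{Introduction}

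A port-Hamiltonian (pH) model describes a physical system through the way it stores, exchanges and dissipates energy, and its Hamiltonian certifies passivity. This certificate is usually lost once transport or communication delays enter the model. We study systems of the form
\begin{equation}\label{eq:pH}
\dot x(t)=(J-R)Hx(t)+\sum_{i=1}^q Z_iHx(t-\tau_i)+Bu(t),\qquad y(t)=B^\top Hx(t),
\end{equation}
with $J=-J^\top$, $R\ge0$, $H>0$, $Z_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $0<\tau_1\le\dots\le\tau_q$.

Sufficient LMI conditions for the passivity of delay systems were given in \cite{NL01,FS02}. Classes of pH delay systems with a prescribed form of the storage function are described in \cite{BHU24,AFJS26}. El Haskouki and Gernandt \cite[Theorem~2.3]{EG26a} obtained a delay-dependent LMI for \eqref{eq:pH} from the Wirtinger-based inequality \cite{SG13}. In \cite[Proposition~2]{EG26b} they used the Bessel--Legendre inequalities \cite{SG15} to obtain LMIs of arbitrary order. Both results are sufficient conditions.

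Converse results are known for properties that hold with a margin. For one delay, the Bessel--Legendre stability LMIs are necessary at large order \cite{BSG22}, and a strict small-gain condition yields a Lyapunov--Krasovskii functional through an operator Riccati equation \cite{Sch23}. Passivity of \eqref{eq:pH} has no such margin. The Hermitian part of the transfer function tends to zero at high frequencies, and it may be singular at infinitely many finite frequencies. Thus an approximation of a storage function need not be a storage function.

We ask whether passivity nevertheless forces a finite LMI to be exactly feasible. Our contributions are the following.
\begin{itemize}
\item We construct a family of LMIs such that every passive system with commensurate delays satisfies one of them. This includes the boundary of the passivity region. The family is indexed by two integers and a finite set of frequencies, and this set can be taken empty if the system data are algebraic, for instance rational.
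\item For arbitrary delays we prove necessity if a matrix $R_\infty$, which measures the port damping at high frequencies, is nowhere singular. Without this assumption, necessity fails already for two rationally independent basic delays.
\item We show that feasibility implies passivity if $u=-y$ is stabilizing and $R_\infty$ is not identically singular. For stabilizable and detectable systems with commensurate delays and such an $R_\infty$, passivity is therefore equivalent to stability of this loop together with feasibility of one LMI.
\item We show that the LMIs of \cite{EG26a,EG26b} can overestimate the damping needed for passivity by the factor $q$ at every order, and that they can fail at every order even for one delay.
\end{itemize}

Several ingredients come from earlier work. We use the calculus of quadratic differential forms \cite{WT98}. Functionals that couple shifted copies of a signal appear in \cite{Bli02}, non-polynomial kernels in \cite{FZXW22}, and the enclosure of a delay in a small set with rational description in \cite{ZKT03}. Behavior at infinity and Lindemann's theorem are used in \cite{MW12,CLXZZ23} to locate real roots of exponential and mixed trigonometric polynomials. Lemma~\ref{lem:cassels} is a weighted matrix variant of Cassels' theorem \cite{Cas64}, proved by the lattice method, cf.\ \cite{Tig96}.

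Section~\ref{sec:pass} presents the LMI and the main theorem and proves sufficiency. Necessity is proved in Section~\ref{sec:nec}. Section~\ref{sec:app} contains the examples.

\subsection*{Notation}
We write $\sym M=\frac12(M+M^\top)$ and $\Her M=\frac12(M+M^*)$. The unit circle is $\T$, the open right half-plane is $\C_+$, and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau_q,0]$. The Laplace transform of a signal $v$ is $\hat v$. The letter $c$ denotes positive constants that may change from line to line. For standard facts on delay equations, Hardy spaces and semialgebraic sets we refer to \cite{HVL93}, \cite{Gar07} and \cite{BCR98}.

\section{Passivity of port-Hamiltonian delay systems}\label{sec:pass}

Replacing $x$ by $H^{1/2}x$, we may assume $H=I_n$. As in \cite{EG26a}, we admit outputs with delay terms:
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=(J-R)x(t)+\sum_{i=1}^qZ_ix(t-\tau_i)+Bu(t),\qquad x_0=\phi,\\
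y(t)&=Cx(t)+\sum_{i=1}^qC_ix(t-\tau_i)+\sum_{i=1}^q\hat C_i\int_{t-\tau_i}^tx(\theta)\dd\theta .
\end{aligned}
\end{equation}
The colocated output is $y=B^\top x$.

\begin{definition}
System \eqref{eq:sys} is \emph{passive} if there is a function $\mathcal S:H^1([-\tau_q,0],\R^n)\to[0,\infty)$ with $\mathcal S(0)=0$ and
\[
\mathcal S(x_{t_1})-\mathcal S(x_{t_0})\le\int_{t_0}^{t_1}y^\top u\dd t
\]
for all $0\le t_0\le t_1$, $\phi\in H^1$ and $u\in L^2_{\rm loc}$. It is \emph{passive from rest} if $\int_0^Ty^\top u\dd t\ge0$ for $\phi=0$, all $T\geq0$ and all $u\in L^2_{\rm loc}$.
\end{definition}

The first notion is that of \cite{EG26b}. By restriction it implies the version with $C^1$ histories in \cite{EG26a}. That version implies passivity from rest, because smooth inputs vanishing near $t=0$ are dense. Our results therefore hold for both versions.

Let $r$ be the dimension of the $\mathbb Q$-span of the delays. As usual, we choose rationally independent \emph{basic delays} $h_1,\dots,h_r>0$ with $\tau_i=\sum_j\alpha_{ij}h_j$ and $\alpha_i\in\mathbb N_0^r$. The delays are \emph{commensurate} if $r=1$. For $z=(z_1,\dots,z_r)$ put
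\begin{gather*}
\cA(z)=J-R+\sum_iZ_iz^{\alpha_i},\qquad
\cC(s,z)=C+\sum_iC_iz^{\alpha_i}+\sum_i\hat C_i\frac{1-z^{\alpha_i}}s,\\
d(s,z)=s\det(sI-\cA(z)),\qquad Y(s,z)=s\,\cC(s,z)\adj(sI-\cA(z))B .
\end{gather*}
Both $d$ and $Y$ are real polynomials. With respect to $s$, the polynomial $d$ is monic of degree $n+1$, and $Y$ has degree at most $n$. When only the argument $s$ is displayed, we substitute $z_j=e^{-sh_j}$. With $G=Y/d$, the transfer function is thus $G(s)$.

We write $z_\omega=(e^{-\ii\omega h_j})_{j=1}^r$. By Kronecker's theorem, the points $z_\omega$ with $\omega$ in any half-line are dense in $\T^r$. On $\R\times\T^r$ define
\[
\Phi(\omega,z)=\Her\big(\overline{d(\ii\omega,z)}\,Y(\ii\omega,z)\big)=|d(\ii\omega,z)|^2\Her G(\ii\omega,z).
\]
This is a polynomial in $\omega$ and $z_j^{\pm1}$, and $\Phi(-\omega,\bar z)=\overline{\Phi(\omega,z)}$. For large $s$ and bounded $z$ we expand
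\[
G(s,z)=\frac{G_1(z)}s+\frac{G_2(z)}{s^2}+O(|s|^{-3}),\qquad R_\infty(z):=-\Her G_2(z)\quad(z\in\T^r).
\]
Finally, let $\chi_o(s)=\det(sI-\cA(s))$ and $\chi_c(s)=\det(sI-\cA(s)+B\cC(s))$. We will refer to the following conditions.
\begin{itemize}
\item[(P)] $\Phi(\omega,z_\omega)\ge0$ for all $\omega\in\R$.
\item[(S)] $\chi_c(s)\neq0$ for $\re s\ge0$, i.e.\ the feedback $u=-y$ is exponentially stabilizing.
\item[(A1)] The system is stabilizable and detectable, i.e.\ $[sI-\cA(s),\,B]$ and $[sI-\cA(s)^\top,\,\cC(s)^\top]$ have rank $n$ for $\re s\ge0$.
\item[(A2)] $\det R_\infty(z)\ne0$ for at least one $z\in\T^r$.
\end{itemize}
For the colocated output, $R_\infty(z)=B^\top(R-\Her\sum_iZ_iz^{\alpha_i})B$. If also $m=1$, then (A2) holds whenever $B^\top RB>0$. Note that (A2) does not impose a passivity margin.

\subsection{The LMI and the main result}

Polynomials in $(s,z)$ act on smooth signals on $\R$, with $s$ acting as $\frac{\rm d}{{\rm d}t}$ and $z_j$ as the delay by $h_j$. For a finite set $\cW\subset(0,\infty)$ and an integer $\nu\ge1$ let
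\[
p_0(s)=s\prod_{\omega\in\cW}(s^2+\omega^2),\qquad p=p_0^\nu,\qquad \mu=\deg p .
\]
Let $k$ be the inverse Laplace transform of $1/p$. The function $k(\cdot+h_j)$ has a Laplace transform $\rho_j/p$, where $\rho_j$ is a real polynomial of degree less than $\mu$. Put
\[
e_j=1-\rho_j(s)z_j,\qquad \gamma_j=\Big(h_j\int_0^{h_j}k^2\dd\theta\Big)^{1/2},\qquad
g_j(\omega,z)=\gamma_j^2|p(\ii\omega)|^2-|e_j(\ii\omega,z)|^2 .
\]
If $\cW=\emptyset$, then $k(\theta)=\theta^{\nu-1}/(\nu-1)!$ and $\rho_j$ is a Taylor polynomial of $e^{sh_j}$. For $p=s$, part (i) of the next lemma is Jensen's inequality.

\begin{lemma}\label{lem:kernel}
\begin{itemize}
\item[\rm(i)] For $\Gamma\ge0$ and smooth $f$,
\[
(e_jf)(t)^\top\Gamma(e_jf)(t)\le\frac{\gamma_j^2}{h_j}\int_{t-h_j}^t(pf)^\top\Gamma(pf)\dd\theta .
\]
\item[\rm(ii)] We have $g_j(\omega,z_\omega)\ge0$ for all $\omega$, and $g_j(\omega,z)/|p(\ii\omega)|^2\to\gamma_j^2>0$ uniformly on $\T^r$ as $|\omega|\to\infty$.
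\item[\rm(iii)] Fix $\cW$, $\omega_0>0$, $c>0$ and $\kappa\in\mathbb N$. For all large $\nu$, the conditions $|\omega|\le\omega_0$ and $g_j(\omega,z)\ge0$ imply $|z_j-e^{-\ii\omega h_j}|\le c|p_0(\ii\omega)|^\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
By construction, $\int_0^{h_j}k(\theta)e^{-s\theta}\dd\theta=e_j(s)/p(s)$, and hence $(e_jf)(t)=\int_0^{h_j}k(\theta)(pf)(t-\theta)\dd\theta$. The Cauchy--Schwarz inequality gives (i) and the first claim in (ii). The second claim follows from $\deg\rho_j<\mu$.

The function $k$ is a convolution of $\mu$ exponentials of modulus one, so $|k(\theta)|\le\theta^{\mu-1}/(\mu-1)!$ and $\gamma_j\le h_j^\mu/(\mu-1)!$. For large $\nu$ and $|\omega|\le\omega_0$ we therefore have
\[
\epsilon(\omega):=\gamma_j|p(\ii\omega)|\le\min\{\tfrac12,\tfrac c4|p_0(\ii\omega)|^\kappa\}.
\]
Both $|1-\rho_j(\ii\omega)z_j|$ and $|1-\rho_j(\ii\omega)e^{-\ii\omega h_j}|$ are at most $\epsilon(\omega)$. Thus $|\rho_j(\ii\omega)|\ge\frac12$ and $|z_j-e^{-\ii\omega h_j}|\le4\epsilon(\omega)$.
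\end{proof}

Let $w_N(s,z)$ be the Kronecker product of the column of all monomials of degree at most $N$ in each variable with $I_m$, and write $w=w_N$. For a polynomial matrix $F$ with $m$ columns, define the coefficient matrix $[F]$ by $F=[F]w_{N'}$. Here $N'$ is any fixed integer large enough for all polynomials below. The LMI with parameters $(\cW,\nu,N)$ asks for real symmetric matrices $P$, $\Theta_j$, $\Gamma_j$ and $\Lambda=(\Lambda_{ll'})_{l,l'=0}^N$ with
\begin{equation}\label{eq:LMI}
2\sym([w]^\top P[sw])+M_1+M_2+M_3\le0,\qquad \Gamma_j\ge0,\quad\Lambda\ge0,\quad\operatorname{tr}\Lambda=1,
\end{equation}
where
\begin{align*}
M_1&=\sum_{j=1}^r\big([w]^\top\Theta_j[w]-[z_jw]^\top\Theta_j[z_jw]\big),\\
M_2&=\sum_{j=1}^r\big(\gamma_j^2[pw]^\top\Gamma_j[pw]-[e_jw]^\top\Gamma_j[e_jw]\big),\\
M_3&=-\sum_{l,l'=0}^N\Lambda_{ll'}\sym\big([s^lY]^\top[s^{l'}dI_m]\big).
\end{align*}
Padding with zeros shows that feasibility persists when $N$ increases.

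A solution of \eqref{eq:LMI} defines a Lyapunov--Krasovskii functional of a filtered input, and $\Lambda$ selects the filter. Indeed, $\sum\Lambda_{ll'}(-\ii\omega)^l(\ii\omega)^{l'}$ is a nonzero, even, nonnegative polynomial. It equals $|a(\ii\omega)|^2$ for a real polynomial $a$ without roots in $\C_+$. Define $L_{ll'}$ by
\[
\sum\Lambda_{ll'}\tilde s^{\,l}s^{l'}-a(\tilde s)a(s)=(\tilde s+s)\sum L_{ll'}\tilde s^{\,l}s^{l'} .
\]
Let $\phi=0$, and let $u$ be smooth on $\R$ and zero for $t\le0$. The retarded equation $ad\ell=u$ has a unique smooth solution $\ell$ vanishing for $t\le0$, and $y=aY\ell$. With $\xi=w\ell$ we set
\begin{equation}\label{eq:V}
\begin{aligned}
\mathcal V(t)={}&\xi(t)^\top P\xi(t)-\sum_{l,l'} L_{ll'}(s^lY\ell)(t)^\top(s^{l'}d\ell)(t)
+\sum_{j=1}^r\int_{t-h_j}^t\xi^\top\Theta_j\xi\dd\theta\\
&+\sum_{j=1}^r\frac{\gamma_j^2}{h_j}\int_{t-h_j}^t\int_\theta^t(p\xi)^\top\Gamma_j(p\xi)\dd\theta'\dd\theta .
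\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys}.
\begin{itemize}
\item[\rm(a)] Suppose that {\rm(S)} holds and \eqref{eq:LMI} is feasible for some $(\cW,\nu,N)$. Then the system is passive from rest, and $\mathcal V\ge0$ and $\dot{\mathcal V}\le y^\top u$ along the trajectories just described. If {\rm(A2)} holds as well, then the system is passive.
\item[\rm(b)] Suppose that the delays are commensurate and the system is passive, or merely passive from rest. Then \eqref{eq:LMI} is feasible for some $(\cW,\nu,N)$. If the delays and the entries of all matrices in \eqref{eq:sys} are algebraic numbers, one can take $\cW=\emptyset$.
\item[\rm(c)] For arbitrary delays, suppose that the system is passive from rest and $\det R_\infty$ has no zero on $\T^r$. Then \eqref{eq:LMI} is feasible for some $(\cW,\nu,N)$.
\item[\rm(d)] Assume {\rm(A1)} and {\rm(A2)}, and assume that the delays are commensurate or that $\det R_\infty$ has no zero on $\T^r$. Then the system is passive if and only if {\rm(S)} holds and \eqref{eq:LMI} is feasible for some $(\cW,\nu,N)$.
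\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] In the settings of (b) and (c), feasibility of any of the passivity LMIs in \cite{EG26a,EG26b} implies feasibility of \eqref{eq:LMI} for some parameters. Unlike those results, part (a) has side conditions. Condition (S) replaces the sign constraints on $P$ and $\Theta_j$. For point delays it can be decided by a finite test \cite{GEM19}. Condition (A2) cannot simply be omitted, as $\dot x=-x+0\cdot u$, $y=x$ shows.
\item[(ii)] Let the output be colocated and $B$ injective. Replacing $R$ by $R+\varepsilon BB^\top$ preserves passivity and adds $\varepsilon(B^\top B)^2$ to $R_\infty$. By Lemma~\ref{lem:freq}(iii) below, part (c) thus applies to every such passive system after an arbitrarily small increase of the port damping.
\item[(iii)] We give no bound on $\nu$ and $N$. Infeasibility at one order does not disprove passivity.
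\end{itemize}
\end{remark}

\subsection{The LMI implies passivity}

We take $v=u+y$ as a new input. The transfer function from $v$ to $y$ is $G_c=\cC(sI-\cA+B\cC)^{-1}B$, and the one from $v$ to $u-y$ is $\Sigma=I-2G_c=(I-G)(I+G)^{-1}$. We have
\begin{equation}\label{eq:scat}
4y^\top u=\|v\|^2-\|u-y\|^2,\qquad I-\Sigma^*\Sigma=4(I+G)^{-*}(\Her G)(I+G)^{-1}.
\end{equation}
The following facts are of a standard type.

\begin{lemma}\label{lem:freq}
\begin{itemize}
\item[\rm(i)] Passivity from rest implies {\rm(P)}. Under {\rm(A1)} it also implies {\rm(S)}.
\item[\rm(ii)] If {\rm(P)} and {\rm(S)} hold, then $\|\Sigma(s)\|\le1$ and $\chi_o(s)\ne0$ on $\C_+$, and the system is passive from rest.
\item[\rm(iii)] If {\rm(P)} holds, then $G_1(z)=G_1(z^{-1})^\top$, $R_\infty\ge0$, and $\omega^2\Her G(\ii\omega,z)=R_\infty(z)+O(|\omega|^{-1})$ uniformly on $\T^r$.
\end{itemize}
\end{lemma}
\begin{proof}
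(i) By \eqref{eq:scat}, the map $v\mapsto u-y$ is a contraction on $L^2(0,\infty)$. Hence the meromorphic function $\Sigma$ is analytic and contractive on $\overline{\C_+}$, and (P) follows from \eqref{eq:scat} and continuity. Let $E=sI-\cA+B\cC$. Under (A1), near each point of $\overline{\C_+}$ there are analytic matrices with $EX_1+BX_2=I$ and $X_3E+X_4\cC=I$. Then $E^{-1}=X_1+(X_3B+X_4G_c)X_2$ is analytic there, which gives (S).

(ii) The function $\Sigma$ is bounded and analytic on $\overline{\C_+}$ and contractive on $\ii\R$, hence on $\C_+$. Causality and \eqref{eq:scat} give passivity from rest. We have $\chi_o=\chi_c\det\frac12(I+\Sigma)$. If $\Sigma(s_0)b=-b$ with $s_0\in\C_+$ and $\|b\|=1$, then $b^*\Sigma b\equiv-1$ by the maximum principle. This contradicts $\Sigma(s)\to I$ as $s\to+\infty$.

(iii) Multiply $\Her G(\ii\omega)\ge0$ by $|\omega|$ and let $\omega\to\pm\infty$. By Kronecker's theorem, $\pm\Her(G_1(z)/\ii)\ge0$ on $\T^r$. So $G_1$ is Hermitian on $\T^r$, which gives the first and the last claim. Multiplying by $\omega^2$ instead gives $R_\infty\ge0$.
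\end{proof}

The next lemma passes from zero histories to arbitrary ones. It allows $\Her G$ to be singular at infinitely many frequencies.

\begin{lemma}\label{lem:hist}
If {\rm(P)}, {\rm(S)} and {\rm(A2)} hold, then \eqref{eq:sys} is passive.
\end{lemma}
\begin{proof}
Consider the available storage $\mathcal S(\phi)=\sup_{T\ge0,\,u}\big(-\int_0^Ty^\top u\dd t\big)$. By Lemma~\ref{lem:freq}(ii), $\mathcal S(0)=0$. If $\mathcal S$ is finite, it is a storage function \cite{Wil72}. To prove finiteness, choose $\varepsilon>0$ such that all zeros of $\chi_c$ satisfy $\re s<-2\varepsilon$. By Lemma~\ref{lem:freq}(iii) and \eqref{eq:scat},
\[
\Psi(s)=\tfrac14(1-s^2)\big(I-\Sigma(-s)^\top\Sigma(s)\big)
\]
is bounded and analytic for $|\re s|<\varepsilon$, and $0\le\Psi(\ii\omega)=R_\infty(z_\omega)+O(|\omega|^{-1})$. With $\psi=\det\Psi$, boundedness gives $\Psi(\ii\omega)\ge c\,\psi(\ii\omega)I$. We claim that
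\begin{equation}\label{eq:log}
\sup_{t\in\R}\int_0^1|\log\psi(\ii t+\ii\omega)|\dd\omega<\infty .
\end{equation}
By Montel's theorem, every sequence of translates $\psi(\cdot+\ii t_l)$ has a locally uniformly convergent subsequence. If $|t_l|\to\infty$, we may assume $z_{t_l}\to z_*$. The limit at $\ii\omega$ is then $\det R_\infty(z_*z_\omega)$, with the product taken componentwise, and this is not identically zero by (A2) and Kronecker's theorem. In particular $\psi\not\equiv0$, so limits along bounded sequences are nonzero too. By Hurwitz's theorem, near the segment $[0,\ii]$ the late members of the subsequence are products of monic polynomials, with bounded degree and bounded roots, and functions whose moduli are uniformly bounded above and below. The integrals in \eqref{eq:log} thus stay bounded along the subsequence, which proves the claim.

By \eqref{eq:log} there is a bounded outer function $o$ on $\C_+$ with $|o(\ii\omega)|^2=\psi(\ii\omega)$, and the Poisson formula for $\log|o|$ gives $|o(\varepsilon+\ii\omega)|\ge c$ for all $\omega$.

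Fix $\phi\in H^1$, and let $y_0$ be the output for this history and $v=0$. The corresponding $x$ and $\dot x$ are $O(e^{-2\varepsilon t})$, so $e^{\varepsilon t}y_0\in H^1(0,\infty)$. Given $u$ on $[0,T]$, put $v=u+y$ on $[0,T]$ and continue the trajectory with $v=0$. Then $u-y=\Sigma v-2y_0$, and \eqref{eq:scat} gives
\[
-\int_0^Ty^\top u\dd t\le\|y_0\|_{L^2}^2-\langle y_0,\Sigma v\rangle_{L^2}-\mathcal E,\qquad
\mathcal E=\frac1{2\pi}\int_\R\frac{(\hat v^*\Psi\hat v)(\ii\omega)}{1+\omega^2}\dd\omega .
\]
Let $b$ solve $\dot b+b=\Sigma v$, $b(0)=0$. The function $f=o\hat v/(1+s)$ belongs to the Hardy space of $\C_+$, and $\|\hat b\|\le c\|f\|$ on the line $\re s=\varepsilon$. Therefore
\[
\|e^{-\varepsilon t}b\|_{L^2}^2\le c\int_\R\|f(\varepsilon+\ii\omega)\|^2\dd\omega\le c\int_\R\|f(\ii\omega)\|^2\dd\omega\le c\,\mathcal E .
\]
Integration by parts yields $|\langle y_0,\Sigma v\rangle|=|\langle y_0-\dot y_0,b\rangle|\le c\|e^{\varepsilon t}y_0\|_{H^1}\sqrt{\mathcal E}$. Maximizing over $\mathcal E\ge0$, we find $\mathcal S(\phi)\le c\|e^{\varepsilon t}y_0\|_{H^1}^2<\infty$.
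\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Multiply \eqref{eq:LMI} by $w_{N'}(\ii\omega,z)$ from the right and by its adjoint from the left. For $z\in\T^r$ the terms with $P$ and $\Theta_j$ cancel. Hence
\begin{equation}\label{eq:symbol}
|a(\ii\omega)|^2\Phi=w_{N'}^*\Gamma_0w_{N'}+\sum_jg_j\,w^*\Gamma_jw ,
\end{equation}
where $-\Gamma_0\le0$ is the left-hand side of \eqref{eq:LMI}. Lemma~\ref{lem:kernel}(ii) gives (P). Both passivity claims now follow from Lemmas~\ref{lem:freq}(ii) and~\ref{lem:hist}.

For any smooth $\ell$ put $u=ad\ell$, $y=aY\ell$ and $\zeta=w_{N'}\ell$. By the definition of $L_{ll'}$, the second term of \eqref{eq:V}, including its sign, has derivative $\zeta^\top M_3\zeta+y^\top u$. The third has derivative $\zeta^\top M_1\zeta$. By Lemma~\ref{lem:kernel}(i), the derivative of the fourth is at most $\zeta^\top M_2\zeta$. Thus $\dot{\mathcal V}\le-\zeta^\top\Gamma_0\zeta+y^\top u\le y^\top u$.

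It remains to show $\mathcal V(t_0)\ge0$. Changing $\ell$ after $t_0$ does not affect $\mathcal V(t_0)$, so we may assume that $\ell$ vanishes for large $t$. Let $Q=a(dI+Y)$, so that $u+y=Q\ell$, and let $\chi=\det Q$. For $f\in C_c^\infty((t_0,\infty),\R^m)$ we replace $\ell$ by $\ell+(\adj Q)f$ and integrate $\dot{\mathcal V}\le y^\top u\le\frac14\|u+y\|^2$. This gives
\[
\mathcal V(t_0)\ge-\tfrac14\|Q\ell+\chi f\|^2_{L^2(t_0,\infty)} .
\]
The function $\chi(s)=a(s)^ms^m\chi_o(s)^{m-1}\chi_c(s)$ has no zeros in $\C_+$ by Lemma~\ref{lem:freq}(ii). Let $K$ be the degree of $\chi(s,z)$ in $s$. Then $\chi(s)/(1+s)^K$ is analytic across $\ii\R$ and has a nonzero limit at infinity in $\overline{\C_+}$, so it is a bounded outer function. The signals $(1+s)^Kf$ are dense in $L^2(t_0,\infty)$, because $(1-\frac{\rm d}{{\rm d}t})^K$ annihilates no nonzero element of this space. By the Beurling--Lax theorem, the signals $\chi f$ are dense as well. Hence $\mathcal V(t_0)\ge0$.
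\end{proof}

\section{Necessity of the LMI}\label{sec:nec}

We look for an identity
\begin{equation}\label{eq:sos}
\Phi=W_0^*W_0+\sum_{j=1}^rg_jW_j^*W_j ,
\end{equation}
where the $W_j$ are matrix Laurent polynomials in $z$ whose coefficients are complex rational functions of $\omega$.

\begin{lemma}\label{lem:toLMI}
If \eqref{eq:sos} holds for some $(\cW,\nu)$, then \eqref{eq:LMI} is feasible for these parameters and all large $N$.
\end{lemma}
\begin{proof}
Clearing denominators and negative powers of $z$, we obtain $|b|^2\Phi=W_0^*W_0+\sum g_jW_j^*W_j$ with new complex polynomials $W_j(s,z)$ and $b(s)\ne0$, evaluated at $s=\ii\omega$. Write $W_j=W_j'+\ii W_j''$ and $b=b'+\ii b''$ with real polynomials. We average the identity with its complex conjugate at $(-\omega,\bar z)$. This leaves $\Phi$ and $g_j$ unchanged, and it replaces $W_j^*W_j$ by $W_j'^*W_j'+W_j''^*W_j''$ and $|b|^2$ by $|b'|^2+|b''|^2$. These sums have real Gram matrices $\Gamma_0,\dots,\Gamma_r\ge0$ and $\Lambda\ge0$, which we scale so that $\operatorname{tr}\Lambda=1$.

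Now the real polynomial matrix
\[
\Xi=w_{N'}(\tilde s,\tilde z)^\top\big(M_2+M_3+[w]^\top\Gamma_0[w]\big)w_{N'}(s,z)
\]
vanishes under the substitution $\tilde s=-s$, $\tilde z_j=z_j^{-1}$. The kernel of this substitution is the ideal generated by $\tilde s+s$ and the $1-\tilde z_jz_j$. After increasing $N$, we therefore have
\[
-\Xi=w(\tilde s,\tilde z)^\top\Big((\tilde s+s)P+\sum_j(1-\tilde z_jz_j)\Theta_j\Big)w(s,z)
\]
with constant real matrices $P$ and $\Theta_j$. Since $\Xi$ is invariant under transposition combined with the exchange of $(s,z)$ and $(\tilde s,\tilde z)$, we may replace them by their symmetric parts. Comparing coefficients shows that the left-hand side of \eqref{eq:LMI} equals $-[w]^\top\Gamma_0[w]\le0$.
\end{proof}

\subsection{Commensurate delays}

Let $r=1$, $h=h_1$ and $g=g_1$. Condition (P) says that $\Phi\ge0$ on the helix $\{(\omega,z_\omega)\}$ in the cylinder $\R\times\T$. We first show that this transcendental curve can be replaced by the semialgebraic set $\{g\ge0\}$.

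\begin{lemma}\label{lem:helix}
Assume {\rm(P)}. Let $\cN\subset\R\times\T$ be the set where $\Phi$ is not positive semidefinite. Call $\omega$ a \emph{contact frequency} if $(\omega,z_\omega)\in\overline{\cN}$.
\begin{itemize}
\item[\rm(i)] There are finitely many contact frequencies. If $\cW$ contains the positive ones and $\nu$ is large, then $\Phi\ge0$ on $\{g\ge0\}$.
\item[\rm(ii)] If $h$ and the entries of the system matrices are algebraic, there is no contact frequency other than possibly $0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The set $\cN$ is semialgebraic, disjoint from the helix and invariant under $(\omega,z)\mapsto(-\omega,\bar z)$. Suppose it is unbounded. By semialgebraic choice there is a semialgebraic map $\omega\mapsto z(\omega)$ on a half-line $(\omega_1,\infty)$ with graph in $\cN$. Such a map is eventually continuous and has a limit. Hence $z(\omega)e^{\ii\omega h}$ winds around $\T$ infinitely often and takes the value $1$. Then $\cN$ meets the helix, a contradiction. So $\cN\subset[-\omega_0,\omega_0]\times\T$ for some $\omega_0$.

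We may assume $\Phi\not\equiv0$. Let $f$ be the sum of those principal minors of $\Phi$ whose order is the maximal rank of $\Phi$ on the cylinder. Then $f\neq0$ exactly where the rank is maximal, so the inertia of $\Phi$ is locally constant on $\{f\ne0\}$. The analytic function $f(\omega,z_\omega)$ is not identically zero, since the functions $\omega^le^{\ii l'\omega h}$ are linearly independent. The contact frequencies are among its finitely many zeros in $[-\omega_0,\omega_0]$.

Let $\delta(\omega)\in[0,\infty]$ be the distance from $z_\omega$ to $\{z:(\omega,z)\in\cN\}$. For $|\omega|\le\omega_0$, the function $f$ is uniformly Lipschitz in $z$, so it has no zero on the arc $|z-z_\omega|<c|f(\omega,z_\omega)|$. The inertia is constant on this arc, and hence $\delta(\omega)\ge c|f(\omega,z_\omega)|$. The right-hand side vanishes to finite order at each contact frequency. Near every other frequency, $\delta$ has a positive lower bound. By compactness, $\delta(\omega)\ge2c|p_0(\ii\omega)|^\kappa$ on $[-\omega_0,\omega_0]$ for some $c$ and $\kappa\ge1$. By Lemma~\ref{lem:kernel}(iii), for large $\nu$ every point with $|\omega|\le\omega_0$ and $g\ge0$ satisfies $z=z_\omega$ or $|z-z_\omega|<\delta(\omega)$. It therefore lies outside $\cN$.

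(ii) Multiply $f$ by a power of $z$ to obtain a polynomial in $\overline{\mathbb Q}[\omega,z]$, and let $f_0$ be the product of its distinct irreducible factors other than $z$. In the coordinates $(\omega,\theta)$ given by $z=e^{-\ii(\omega h+\theta)}$, the helix is $\theta=0$, and the derivative with respect to $\omega$ is $\partial=\partial_\omega-\ii hz\partial_z$.

At a contact point we have $f_0=0$. Suppose that $\partial f_0\ne0$ there. After multiplying $f_0$ by a constant, $\partial\re f_0\ne0$. In a small rectangle, the zero set of $\re f_0$ is then a graph over the $\theta$-axis. Its complement has two components. Both meet the helix and contain no zero of $f$. So $\Phi\ge0$ on both, and by continuity on the rectangle. This is impossible at a contact point. Hence $f_0=\partial f_0=0$ at every contact point.

These two polynomials are coprime. Otherwise an irreducible factor $b=\sum b_l(\omega)z^l$ of the square-free polynomial $f_0$ would divide $\partial b$. Comparing degrees gives $\partial b=\lambda b$ with a constant $\lambda$, that is, $b_l'=(\lambda+\ii hl)b_l$ for all $l$. This forces $b$ to be a constant multiple of a power of $z$, which was excluded. The common zeros of $f_0$ and $\partial f_0$ are therefore finite in number and have algebraic coordinates. At a contact frequency, both $\omega h$ and $e^{-\ii\omega h}$ are thus algebraic. The Hermite--Lindemann theorem gives $\omega=0$.
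\end{proof}

Artin's theorem now gives a representation of $\Phi$ with denominators in both variables. The next lemma removes $z$ from the denominators. This is why a single polynomial filter $a(s)$ suffices in \eqref{eq:V}.

\begin{lemma}\label{lem:cassels}
If $r=1$ and $\Phi\ge0$ on $\{g\ge0\}$, then \eqref{eq:sos} holds.
\end{lemma}
\begin{proof}
Substitute $z=(\eta-\ii)/(\eta+\ii)$ with $\eta\in\R$. Let $K\ge1$ bound the degree of $\Phi$ in $z^{\pm1}$. Then $\tilde\Phi=(1+\eta^2)^K\Phi$ is a polynomial of degree at most $2K$ in $\eta$. The polynomial $\tilde g=(1+\eta^2)g$ has degree two in $\eta$, and its leading coefficient $g(\omega,1)$ is positive for large $\omega$. We work over the field $\C(\omega,\eta)$, with conjugation of coefficients as involution, and over the principal ideal domain $\mathcal R=\C(\omega)[\eta]$. Degrees refer to $\eta$.

\emph{Step 1: a rational representation.} We use Artin's theorem in the following form \cite{BCR98}: an element of $\R(\omega,\eta)$ that is nonnegative wherever it is defined and $\tilde g>0$ equals $\sigma_0+\tilde g\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares in $\R(\omega,\eta)$. We diagonalize $\tilde\Phi$ by congruence and apply this to the diagonal entries. This gives a matrix $V$ over $\C(\omega,\eta)$ with
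\[
\tilde\Phi=V^*DV,\qquad D=\diag(I,\tilde gI).
\]

\emph{Step 2: a lattice containing the columns of $V$.} For an $\mathcal R$-module $X$ of vectors put $X^\#=\{v:x^*Dv\in\mathcal R\text{ for all }x\in X\}$. A lattice is a finitely generated module of full rank. Passing to a dual basis shows that $X^{\#\#}=X$ for lattices. Let $\mathcal L_0$ be the lattice of vectors with entries in $\mathcal R$, so that $\tilde g\mathcal L_0^\#\subset\mathcal L_0\subset\mathcal L_0^\#$. Let $U$ be the module generated by the columns of $V$, so that $U\subset U^\#$. Then
\[
\mathcal L=U+(\mathcal L_0\cap U^\#)
\]
is a lattice, since $U^\#$ contains a nonzero multiple of $\mathcal L_0$, and $\mathcal L\subset\mathcal L^\#$. From $\mathcal L_0\cap U^\#=(\mathcal L_0^\#+U)^\#$ we get
\[
\mathcal L^\#=U^\#\cap(\mathcal L_0^\#+U)=U+(\mathcal L_0^\#\cap U^\#).
\]
Hence $\tilde g\mathcal L^\#\subset\mathcal L$. If $M$ is the Gram matrix of a basis of $\mathcal L$ with respect to $D$, then both $M$ and $\tilde gM^{-1}$ thus have entries in $\mathcal R$.

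\emph{Step 3: a reduced basis.} Partition $v=(v',v'')\ne0$ like $D$. Let $\deg v$ and $\operatorname{lc}v$ be the degree and the leading coefficient vector of $(v',\eta v'')$. The matrix $D_\infty=\diag(I,g(\omega,1)I)$ is positive definite for large $\omega$, and
\begin{equation}\label{eq:lead}
v^*D\tilde v=\eta^{\deg v+\deg\tilde v}\big((\operatorname{lc}v)^*D_\infty\operatorname{lc}\tilde v+O(\eta^{-1})\big).
\end{equation}
In particular, $v^*Dv$ has degree exactly $2\deg v$. So $\deg v\ge0$ for nonzero $v\in\mathcal L$.

Choose a basis of $\mathcal L$ whose degrees $n_l$ have minimal sum. Its leading vectors are independent over $\C(\omega)$, since a dependence would allow us to lower the largest degree involved in it. By \eqref{eq:lead},
\[
M=\diag(\eta^{n_l})\,\big(M_\infty+O(\eta^{-1})\big)\,\diag(\eta^{n_l}),
\]
where $M_\infty$ is positive definite for large $\omega$. Thus $(M^{-1})_{ll'}$ has degree at most $-n_l-n_{l'}$, with equality for $l=l'$. As $\tilde gM^{-1}$ is polynomial, all $n_l$ lie in $\{0,1\}$.

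Partition $M$ according to these two values. The block $M_{00}$ is invertible and independent of $\eta$. The block $\tilde g(M^{-1})_{11}$ is polynomial of degree at most zero. Its inverse $\hat M$ is therefore independent of $\eta$, and the Schur complement of $M_{00}$ is $\tilde g\hat M$. Consequently, $M$ is congruent over $\mathcal R$ to $\diag(M_{00},\tilde g\hat M)$. Since $U\subset\mathcal L$, there are matrices $X_0,X_1$ over $\mathcal R$ with
\[
\tilde\Phi=X_0^*M_{00}X_0+\tilde gX_1^*\hat MX_1 .
\]

\emph{Step 4: conclusion.} By Lemma~\ref{lem:kernel}(ii) and analyticity, $g(\omega,z_\omega)>0$ for all but finitely many $\omega$. For these $\omega$ we have $\tilde g>0$, and so $M\ge0$ away from its poles, on an interval of values of $\eta$. Hence $M_{00}(\omega)$ and $\hat M(\omega)$ are positive semidefinite wherever they are defined. By diagonalization and scalar spectral factorization, each has the form $X^*X$ over $\C(\omega)$. Thus $\tilde\Phi=\tilde W_0^*\tilde W_0+\tilde g\tilde W_1^*\tilde W_1$ over $\mathcal R$. By \eqref{eq:lead}, the entries of $\tilde W_0$ and $\tilde W_1$ have degree at most $K$ and $K-1$, respectively. Therefore $W_0=\tilde W_0/(\eta+\ii)^K$ and $W_1=\tilde W_1/(\eta+\ii)^{K-1}$ are polynomial in $z$, and they satisfy \eqref{eq:sos}.
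\end{proof}

\subsection{Arbitrary delays}

We use the following theorem of Scherer and Hol \cite{SH06}. Let $f_1,\dots,f_K\in\R[X]$ be such that $c-\|X\|^2=\sigma_0+\sum\sigma_lf_l$ for some $c$ and some sums of squares $\sigma_l$. Then every real symmetric matrix polynomial that is positive definite on $\{f_1\ge0,\dots,f_K\ge0\}$ equals $W_0^\top W_0+\sum f_lW_l^\top W_l$ for some matrix polynomials $W_l$. Equations count as pairs of inequalities. The Hermitian version follows by applying the theorem to the real representation of the matrix.

\begin{lemma}\label{lem:multi}
If {\rm(P)} holds and $\det R_\infty$ has no zero on $\T^r$, then \eqref{eq:sos} holds for some $(\cW,\nu)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:freq}(iii), $F=(1+\omega^2)^{-n}\Phi$ tends uniformly to $R_\infty>0$ as $|\omega|\to\infty$. So $F>0$ for $|\omega|\ge\omega_0$ and all $z$, and $\det F(\omega,z_\omega)$ has finitely many real zeros. Let $\cW$ consist of the positive ones. Then $F(\omega,z_\omega)\ge c|p_0(\ii\omega)|^\kappa I$ on $[-\omega_0,\omega_0]$ for some $c,\kappa$. Lipschitz continuity in $z$ and Lemma~\ref{lem:kernel}(iii) show that, for large $\nu$,
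\begin{equation}\label{eq:strict}
F(\omega,z)>0\quad\text{whenever $p(\ii\omega)\ne0$ and $g_j(\omega,z)\ge0$ for all $j$.}
\end{equation}

We remove the real zeros as in \cite{You61}. If $F(\omega_*,z_{\omega_*})b=0$ with $\|b\|=1$, put $E=I+\ii\,bb^*/(\omega-\omega_*)$. Since the nonnegative function $b^*F(\omega,z_\omega)b$ vanishes at least to second order, $E^*F(\omega,z_\omega)E$ is analytic and positive semidefinite. The order of the zero of its determinant at $\omega_*$ has dropped by two. Repeating this gives a rational matrix $E(\omega)$ with $E(\infty)=I$, finite and invertible at real $\omega$ with $p_0(\ii\omega)\ne0$, such that $M=E^*FE$ is analytic and positive definite along the whole curve $z=z_\omega$.

Let $\cO$ be the ring of complex rational functions that are bounded on $\R$. Put
\[
\pi_0=\frac{p_0(\ii\omega)}{(1+\ii\omega)^{\deg p_0}},\qquad\beta=(1+\ii\omega)^{-\mu},\qquad
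\Delta_j=\frac{e_j(\ii\omega,z)}{\gamma_jp(\ii\omega)},\qquad \mathcal B=\cO[z^{\pm1},\Delta].
\]
For some $\kappa'$ independent of $\nu$, the matrix $\pi_0^{\kappa'}M$ has entries in $\cO[z^{\pm1}]$. Fix $\nu>\kappa'$ such that \eqref{eq:strict} holds. We have
\begin{equation}\label{eq:rel}
\gamma_j\pi_0^\nu\Delta_j=\beta-\beta\rho_jz_j .
\end{equation}
At the roots of $p$ we have $\rho_j(s)=e^{sh_j}\ne0$. So neither $\beta$ nor $\beta\rho_j$ shares a zero with $\pi_0$ on $\R\cup\{\infty\}$, and both are invertible modulo $\pi_0^\nu$ in $\cO$. By \eqref{eq:rel}, $z_j$ and $z_j^{-1}$ lie in the ring $\cO+\pi_0^\nu\mathcal B$. It follows that
\[
M=T(\omega)+\pi_0^{\nu-\kappa'}M'(\omega,z,\Delta),
\]
where $T$ is rational and $M'$ is a polynomial in $z^{\pm1}$ and $\Delta$ over $\cO$. Along $z=z_\omega$, the matrix $M$ is bounded and $|\Delta_j|\le1$. Hence $T$ has entries in $\cO$, and $T>0$ at the zeros of $\pi_0$.

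Now regard $\Delta$ as an independent variable. Consider the compact subset of $(\R\cup\{\infty\})\times\T^r\times\C^r$ defined by \eqref{eq:rel} and $|\Delta_j|\le1$. The matrix $\Her(T+\pi_0^{\nu-\kappa'}M')$ is positive definite on this set. Indeed, at the zeros of $\pi_0$ it equals $T$. At $\omega=\infty$, relation \eqref{eq:rel} forces $\Delta=0$, and the value is $R_\infty(z)$. At all other points \eqref{eq:strict} applies.

Identify $\R\cup\{\infty\}$ with $\T$ through $z_0=(1-\ii\omega)/(1+\ii\omega)$, and multiply by the squared modulus of a common denominator without zeros on $\T$. The theorem of Scherer and Hol then applies, with the real and imaginary parts of $z_0,z,\Delta$ as variables. In the resulting identity we substitute the function $\Delta(\omega,z)$ again. The equality constraints vanish, and $1-|\Delta_j|^2=g_j/|\gamma_jp|^2$. Undoing the congruence with $E$ and the scalar factors gives \eqref{eq:sos}.
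\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)--(d)]
Passivity from rest implies (P) by Lemma~\ref{lem:freq}(i). Part (b) follows from Lemmas~\ref{lem:helix}, \ref{lem:cassels} and~\ref{lem:toLMI}, and part (c) from Lemmas~\ref{lem:multi} and~\ref{lem:toLMI}. Part (d) combines (a)--(c) with the second statement of Lemma~\ref{lem:freq}(i).
\end{proof}

\section{Applications}\label{sec:app}

All examples have the form \eqref{eq:pH} with $H=I$. We repeatedly use that a bounded analytic function on $\C_+$ with nonnegative real part on $\ii\R$ has nonnegative real part on $\C_+$.

\subsection{Feedback through a weighted moving average}

Consider the scalar system with damping $\varrho\ge0$,
\begin{equation}\label{eq:fejer}
\dot x(t)=-\varrho x(t)-2\sum_{i=1}^q\Big(1-\frac i{q+1}\Big)x(t-i)+u(t),\qquad y(t)=x(t).
\end{equation}

\begin{proposition}
System \eqref{eq:fejer} is passive if and only if $\varrho\ge1$, and in that case Theorem~\ref{thm:main}(a) certifies passivity with $\cW=\emptyset$ and $\nu=1$. The passivity LMIs of \cite{EG26a,EG26b} are infeasible at every order if $\varrho<q$.
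\end{proposition}
\begin{proof}
Here $G=1/(s+F)$ with $F(z)=\varrho+2\sum_i(1-\frac i{q+1})z^i$. By the formula for the Fej\'er kernel,
\[
R_\infty(z)=\re F(z)=\varrho-1+\tfrac1{q+1}|1+z+\dots+z^q|^2,\qquad\Phi=\omega^2R_\infty(z).
\]
So (P) requires $\varrho\ge1$. For $\varrho\ge1$ this formula is a representation \eqref{eq:sos}, (A2) holds, and $\chi_c=s+1+F$ has no zeros in $\overline{\C_+}$.

In the LMIs of \cite{EG26a,EG26b}, the diagonal entry belonging to $u$ forces all weights of $\dot x$ to vanish. This entry is then zero, so its whole row vanishes. Hence the weight of the vector formed by $x(t)$ and the moments has first column $(\frac12,0,\dots,0)^\top$. Evaluate the LMI at $x(t)=1$, $x(t-i)=-1$, zero moments and $u=0$. The single-integral terms cancel, and the double-integral terms in $x$ contribute a nonnegative amount. What remains is $-\varrho+2\sum_i(1-\frac i{q+1})=q-\varrho$, which must be nonpositive.
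\end{proof}

For $\varrho=1$, the real part of $G(\ii\omega)$ vanishes at infinitely many frequencies.

\subsection{Oscillator with negative delayed stiffness}

We take the oscillator with delayed stiffness from \cite{EG26a} and reverse the sign of the delay term:
\begin{equation}\label{eq:osc}
\dot x_1=x_2,\qquad\dot x_2(t)=-x_1(t)-\varrho x_2(t)+\tfrac12x_1(t-1)+u(t),\qquad y=x_2 .
\end{equation}
Let $\omega_*\approx4.4934$ be the smallest positive solution of $\tan\omega=\omega$. It is the unique positive minimizer of $\sin\omega/\omega$. Put $\varrho_*=-\frac12\cos\omega_*\approx0.1086$.

\begin{proposition}
System \eqref{eq:osc} is passive if and only if $\varrho\ge\varrho_*$. For $\varrho=\varrho_*$, Theorem~\ref{thm:main}(a) certifies passivity with $\cW=\{\omega_*\}$ and suitable $\nu,N$. For this value, \eqref{eq:LMI} with $\cW=\emptyset$ and the passivity LMIs of \cite{EG26a,EG26b} are infeasible at every order.
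\end{proposition}
\begin{proof}
We have $\Phi(\omega,z_\omega)=\omega^4(\varrho+\frac{\sin\omega}{2\omega})$, so (P) is equivalent to $\varrho\ge\varrho_*$. In that case $R_\infty=\varrho>0$. Moreover, $\chi_c(0)=\frac12$, and
\[
\frac{\chi_c(s)}s=s+1+\frac1{2s}+\Big(\varrho+\frac{1-e^{-s}}{2s}\Big)
\]
has positive real part on $\overline{\C_+}\setminus\{0\}$. Thus (S) holds, and Lemma~\ref{lem:hist} gives passivity. Only $0$ and $\pm\omega_*$ can be contact frequencies, so Lemmas~\ref{lem:toLMI}--\ref{lem:cassels} give feasibility with $\cW=\{\omega_*\}$.

The number $\varrho_*$ is transcendental. Otherwise $e^{\ii\omega_*}$ and $\omega_*=\tan\omega_*$ would both be algebraic, contrary to the Hermite--Lindemann theorem. Each of the other LMIs in the statement has coefficients in $\mathbb Q[\varrho]$. By the Tarski--Seidenberg theorem, the set of $\varrho\geq0$ for which it is feasible is a finite union of points and intervals with algebraic endpoints. This set lies in $[\varrho_*,\infty)$, so it cannot contain $\varrho_*$.
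\end{proof}

Hence the set $\cW$ in Theorem~\ref{thm:main}(b) is needed for general real data.

\subsection{A counterexample with two basic delays}

Let $t_1,t_2>0$ have irrational ratio, and put $X_l=|1-e^{-\ii\omega t_l}|$ for $l=1,2$. Expanding gives a finite sum
\[
X_1^4X_2^2+X_1^2X_2^4=24+\sum_lc_l\cos(\omega\sigma_l),\qquad0<\sigma_l\in\mathbb Zt_1+\mathbb Zt_2 .
\]
Define
\[
F(s)=24+\sum_lc_le^{-s\sigma_l}+\frac{3s^2+9s+8}{8(1+s)^3}+\frac{3(1-e^{-st_1})^2(1-e^{-st_2})^2}{(1+s)^2}.
\]
We realize $G=1/(s+F)$ by $\dot x_0=u-Fx_0$, $y=x_0$, where $(1+s)^{-l}x_0$ is represented by a state $x_l$ with $\dot x_l=-x_l+x_{l-1}$, $l=1,2,3$. The matrix $A$ of the undelayed part satisfies
\[
-x^\top Ax=24x_0^2+\tfrac18x_0(-5x_1+27x_2+2x_3)+\big(x_1^2+x_2^2+x_3^2-x_1x_2-x_2x_3\big).
\]
The last bracket is at least $\frac14(x_1^2+x_2^2+x_3^2)$, and $(5^2+27^2+2^2)/64<24$. So the form is positive definite, and the system has the form \eqref{eq:pH} with $n=4$, $m=1$ and $r=2$.

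\begin{proposition}
This system is passive and satisfies {\rm(S)}, {\rm(A1)} and {\rm(A2)}, but \eqref{eq:LMI} is infeasible for all $(\cW,\nu,N)$.
\end{proposition}
\begin{proof}
Let $X_0=|1+\ii\omega|^{-1}$. The third summand of $F(\ii\omega)$ has real part $X_0^6$, and the fourth has modulus $3X_0^2X_1^2X_2^2$. The inequality of arithmetic and geometric means gives $\re F(\ii\omega)\ge0$. Since $\Phi=\omega^2(1+\omega^2)^3\re F(\ii\omega,z)$ and $\chi_c=(1+s)^3(s+1+F)$, conditions (P) and (S) hold, and (S) implies (A1). Also $R_\infty(z_\omega)=X_1^4X_2^2+X_1^2X_2^4\not\equiv0$. By Lemma~\ref{lem:hist} the system is passive.

Suppose that \eqref{eq:LMI} is feasible. By \eqref{eq:symbol},
\[
\re F(\ii\omega,z)=\|W_0\|^2+\sum_{j=1}^2\frac{g_j}{|p(\ii\omega)|^2}\|W_j\|^2,
\]
where the vectors $W_j$ are polynomial in $z$ and rational in $\omega$. The left-hand side is bounded, and the weights tend uniformly to $\gamma_j^2>0$. So the coefficients of the $W_j$ are bounded at infinity, and hence analytic in $\theta_0=1/\omega$ at $0$.

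Let $\theta_1,\theta_2$ be the phases of the monomials in $z$ that represent the delays $t_1,t_2$. They are local coordinates on $\T^2$ near $(1,1)$. Then $\re F$ is a sum of squares of real-analytic functions of $(\theta_0,\theta_1,\theta_2)$ near the origin. Its lowest homogeneous Taylor term must be a sum of squares of polynomials. But this term is the Motzkin form
\[
\theta_1^4\theta_2^2+\theta_1^2\theta_2^4+\theta_0^6-3\theta_0^2\theta_1^2\theta_2^2,
\]
which is not a sum of squares \cite{BCR98}.
\end{proof}

\section{Conclusion}

Every passive linear pH system with commensurate delays satisfies a finite LMI of the family \eqref{eq:LMI}, even if it has no passivity margin. Under (A1) and (A2), this LMI and stability of the loop $u=-y$ together characterize passivity. For incommensurate delays the same holds when $R_\infty$ is nowhere singular, and it can fail otherwise. Bounds on the orders $\nu$ and $N$ in terms of the system data remain open.

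\end{document}
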